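# Robust Two-stage Linear Optimization with Random Costs and Spectral Risk: Uniform Semidefinite Approximation and the Limits of Exact Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage linear programs with nonempty bounded recourse sets in which only the second-stage costs are random. Their distribution is known through a box for the mean and an upper bound on the second-moment matrix. Ling, Sun, Xiu and Yang proposed a semidefinite program for the mean-CVaR criterion in this setting. We treat every spectral risk measure with a square-integrable spectrum $\varphi$. We construct a semidefinite program with $K$ recourse plans that overestimates the worst-case risk by at most $C\|\varphi\|_2\,r/K^2$. Here $r$ is the bound that the second-moment matrix gives on the root-mean-square cost of a plan, and $C$ is an absolute constant. No menu of $K$ plans has a better worst-case order when the distribution of $\varphi$ has an absolutely continuous part. We also prove, with no complexity assumption, that the worst-case risk has exact semidefinite representations of polynomial size on all instances if and only if $\varphi$ is a step function. For the Gini spectrum, computing it to a prescribed number of digits is #P-hard.

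**Keywords:** Stochastic programming, distributional robustness, spectral risk measure, semidefinite programming, extension complexity

**MR(2010) Classification** 90C15, 90C22, 90C60

## 1 Introduction

Consider the two-stage problem

$$\min_{x\in\mathcal X}\{c^Tx+R_\varphi(x)\},\qquad R_\varphi(x)=\sup_{\mathbb P\in\mathcal P}\rho_\varphi\big(Q(x,\tilde q)\big),\tag{1.1}$$

where $\mathcal X$ is a polyhedron and

$$Q(x,q)=\min_{y\in Y(x)}q^Ty,\qquad Y(x)=\{y\in\mathbb R^m:\ Ax+Dy=b,\ y\ge0\}.$$

We call the points of $Y(x)$ *plans*. The law of the cost vector lies in

$$\mathcal P=\{\mathbb P:\ |\mathbb E\tilde q-\mu|\le\gamma,\ \ \mathbb E\tilde q\tilde q^T\preceq S\},\qquad S=\Sigma+\mu\mu^T,$$

where $\gamma\ge0$ and the first inequality is componentwise. Unless stated otherwise, $\Sigma\succ0$, and $Y(x)$ is nonempty and bounded for each $x\in\mathcal X$.

The criterion is a spectral risk measure (Acerbi, 2002, [1]):

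$$\rho_\varphi(X)=\int_0^1\varphi(t)F_X^{-1}(t)\,dt .$$

A *spectrum* is a nonzero, nondecreasing, square-integrable function $\varphi:(0,1)\to[0,\infty)$. Without square integrability, the worst-case risk of a single nonzero plan is already infinite. Mean-CVaR has the two-valued spectrum $1+\frac{\lambda}{1-\alpha}\mathbf 1_{(\alpha,1)}$, and the Gini spectrum is $2t$. A *step spectrum* takes finitely many values.

Bertsimas, Doan, Natarajan and Teo (2010) [2] obtained a semidefinite program (SDP) for random costs with known first and second moments and a piecewise linear disutility. Delage and Ye (2010) [4] allowed the moments to be uncertain. Ling, Sun, Xiu and Yang (2017) [15] introduced (1.1) with the mean-CVaR criterion, and their Theorem 2.1 states an SDP equivalent. That statement needs two corrections, which we give in Section 4.1.

For general spectra, Li (2018) [13] found the worst-case risk of a linear cost in closed form. The work closest to ours is that of Cai, Li and Mao (2025) [3], who treat costs that are concave in the uncertainty. They replace a distortion by its concave envelope and obtain finite convex programs in the piecewise linear case, which corresponds to step spectra. Other distortions are reached by piecewise linear approximation. Pesenti, Wang and Wang [17] extend the envelope principle, and Li, Peng, Shao and Teo (2026) [14] study distorted utilities under moment ambiguity. Piecewise linear distortions also serve as approximations in Pichler (2012) [18] and, for divergence ambiguity, in Jin, Laeven and den Hertog (2025) [10]. Bounding a distortion by piecewise linear ones gives no rate that is uniform over spectra (Remark 2.6).

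In this paper we determine how far the SDP approach to (1.1) extends. Put

$$r(x)=\max_{y\in Y(x)}(y^TSy)^{1/2}.$$

Then $\|\varphi\|r(x)$ is the elementary bound on $|R_\varphi(x)|$, and we measure additive errors in this unit.

1. For every spectrum, an explicit SDP with $O(\varepsilon^{-1/2})$ plans has error at most $\varepsilon\|\varphi\|r(x)$ (Theorem 2.5). The constant does not depend on the dimension, the data or the spectrum, which may be unbounded or discontinuous.
2. This number of plans has the best possible order whenever the distribution of $\varphi$ has a nonzero absolutely continuous part (Theorem 3.1).
3. Exact SDP representations of $R_\varphi$ of polynomial size exist on all instances precisely for step spectra (Theorem 3.4). Their existence for step spectra is known in substance from [2, 3]. Our contribution is the converse.
4. For the Gini spectrum, high-accuracy evaluation is #P-hard. Under the Exponential Time Hypothesis (ETH), a positive power of $1/\varepsilon$ in the running time is unavoidable (Theorem 3.5).

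The first result also bounds the loss from preparing only $K$ plans, as in $K$-adaptability (Hanasusanto, Kuhn and Wiesemann, 2016, [8]). For more general models, the convergence exponent of Rezaei, Wei and Han (2026) [19] deteriorates with the dimension. Ours does not.

Section 2 develops the SDP and its error bound. Section 3 proves the lower bounds. Section 4 gives three applications, and Section 5 concludes.

**Notations.** An integral without limits is over $(0,1)$, and $\|\cdot\|$ is the $L^2(0,1)$ norm. For $Z\succeq0$ we write $|q|_Z^2=q^TZq$, and $S\cdot Z=\operatorname{trace}(SZ)$. The law of $\varphi$ under Lebesgue measure is $\nu$. Finally, $a_+=\max\{a,0\}$.

## 2 Uncertainty in the objective with a general spectrum

Fix $x$ and abbreviate $Y(x)$, $Q(x,q)$, $r(x)$, $R_\varphi(x)$ to $Y$, $Q(q)$, $r$, $R_\varphi$. The function $Q$ is concave, piecewise linear and Lipschitz.

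### 2.1 A semidefinite upper bound

Define

$$\mathcal K=\Big\{q\in L^2((0,1);\mathbb R^m):\ \Big|\int q-\mu\Big|\le\gamma,\ \int qq^T\preceq S\Big\},\qquad \sigma(u)=\max_{q\in\mathcal K}\int q^Tu .$$

The set $\mathcal K$ is convex and weakly compact. The function $\sigma$ is sublinear, and the Cauchy–Schwarz inequality gives

$$\sigma(\chi y)\le\|\chi\|\,|y|_S\qquad(\chi\in L^2(0,1),\ y\in\mathbb R^m).\tag{2.1}$$

For $w\in\mathbb R^m$ and $Z\succeq0$ put

$$f(q)=w^Tq+|q|_Z^2,\qquad \ell(w,Z)=\mu^Tw+\gamma^T|w|+S\cdot Z .$$

On $\mathcal K$ we have $\int f(q)\le\ell(w,Z)$. Since $q^T(w+2Zp)\le f(q)+|p|_Z^2$, it follows that

$$\sigma(w+2Zp)\le\ell(w,Z)+\int|p|_Z^2\qquad\text{for every }p\in L^2.\tag{2.2}$$

The next two lemmas are standard conditioning and duality arguments; compare [3, 17].

**Lemma 2.1** *We have $R_\varphi=\max_{q\in\mathcal K}\int\varphi\,Q(q)$, and some maximizer is a function of $\varphi$. This also holds for singular $\Sigma\succeq0$.*

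**Proof.** The law of any $q\in\mathcal K$ belongs to $\mathcal P$, and the rearrangement inequality gives $\int\varphi Q(q)\le\rho_\varphi(Q(q))$.

Conversely, let $\tilde q$ have a law in $\mathcal P$. On a suitable probability space there is a uniform variable $\tau$ with $Q(\tilde q)=F^{-1}_{Q(\tilde q)}(\tau)$. By Jensen's inequality, $q(t)=\mathbb E[\tilde q\mid\tau=t]$ belongs to $\mathcal K$ and satisfies $Q(q(t))\ge F^{-1}_{Q(\tilde q)}(t)$.

A maximizer exists by weak compactness. Its conditional expectation given $\varphi$ is again a maximizer. $\square$

**Lemma 2.2** *Let $I$ be the convex hull of the range of $\varphi$. There are $w$, $Z\succeq0$, and vectors $q(s)\in\mathbb R^m$, $y(s)\in Y$ for $s\in I$, such that:*

*(i) $q(s)$ maximizes $sQ-f$, and the maximum is $|q(s)|_Z^2$;*

*(ii) $u(s):=w+2Zq(s)=s\,y(s)$ and $Q(q(s))=q(s)^Ty(s)$;*

*(iii) $q^*=q\circ\varphi$ belongs to $\mathcal K$, and $R_\varphi=\ell(w,Z)+\int|q^*|_Z^2$.*

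*Moreover, every $u\in L^2$ satisfies*

$$\sigma(u)=\inf_{w,\ Z\succ0}\Big\{\ell(w,Z)+\tfrac14\int(u-w)^TZ^{-1}(u-w)\Big\}.\tag{2.3}$$

**Proof.** Let $F$ be a concave Lipschitz functional on $L^2$, and let $q^*$ maximize it over $\mathcal K$. Let $V(a,T)$ be the optimal value when $\mu$ and $S$ in the definition of $\mathcal K$ are replaced by $\mu+a$ and $S+T$. This function is concave and nondecreasing in $T$. It is finite near the origin because $\Sigma\succ0$. Hence it has a supergradient $(w,Z)$ there, with $Z\succeq0$.

Choose $\mu'$ maximizing $w^T\mu'$ subject to $|\mu'-\mu|\le\gamma$. Any $q\in L^2$ is feasible for $a=\int q-\mu'$ and $T=\int qq^T-S$. Therefore

$$F(q)-\int f(q)\le F(q^*)-\ell(w,Z)\le F(q^*)-\int f(q^*).\tag{2.4}$$

So $q^*$ maximizes $F-\int f$ over $L^2$, and $\int f(q^*)=\ell(w,Z)$.

Take $F(q)=\int\varphi Q(q)$, with $q^*$ a function of $\varphi$. Then $q^*(t)$ maximizes $\varphi(t)Q-f$ for almost every $t$. The convex function $s\mapsto\sup(sQ-f)$ is thus finite at almost every $\varphi(t)$. By monotonicity of $\varphi$, it is finite on all of $I$. The supremum is attained, because a quadratic bounded above on a polyhedron attains its maximum [7].

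Choose maximizers $q(s)$ with $q\circ\varphi=q^*$ almost everywhere. Their optimality condition is (ii). The maximum then equals $u(s)^Tq(s)-f(q(s))=|q(s)|_Z^2$, and (iii) follows from $\int f(q^*)=\ell(w,Z)$.

For $F(q)=\int q^Tu$, the same argument gives $u=w+2Zq^*$ and $\sigma(u)=\ell(w,Z)+\int|q^*|_Z^2$. Replacing $Z$ by $Z+\epsilon\,\mathrm{Id}$ and letting $\epsilon\downarrow0$ shows that the infimum in (2.3) is at most $\sigma(u)$. The reverse inequality is (2.2). $\square$

If $u(t)\in\varphi(t)Y$, then $\varphi Q(q)\le q^Tu$, so $R_\varphi\le\sigma(u)$. By (2.2) and Lemma 2.2, equality holds for $u^*=w+2Zq^*$. Thus

$$R_\varphi=\min\{\sigma(u):\ u(t)\in\varphi(t)Y\ \text{a.e.}\}.\tag{2.5}$$

A *splitting* of $\varphi$ is a list $\psi=(\psi_1,\dots,\psi_K)$ of nonnegative measurable functions with sum $\varphi$. Let $\Gamma$ be the Gram matrix of $1,\psi_1,\dots,\psi_K$, and consider

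$$\begin{aligned}R^\psi(x)=\inf\quad&\mu^Tw+\gamma^Tv+S\cdot Z+\Gamma\cdot W\\ \text{s.t.}\quad&\begin{bmatrix}Z&\frac12H\\ \frac12H^T&W\end{bmatrix}\succeq0,\qquad H=[-w,\ y_1,\dots,y_K],\\ &-v\le w\le v,\qquad Ax+Dy_k=b,\quad y_k\ge0\quad(k=1,\dots,K).\end{aligned}\tag{2.6}$$

This is an SDP jointly in $x$ and the other variables. Restricting to $Z\succ0$ does not change the infimum, and then the best $W$ is $\frac14H^TZ^{-1}H$. By (2.3) and (2.5),

$$R^\psi=\inf_{y_1,\dots,y_K\in Y}\sigma\Big(\sum_k\psi_ky_k\Big)\ge R_\varphi.\tag{2.7}$$

Applying (2.5) to $\operatorname{conv}\{y_1,\dots,y_K\}$ shows more: the objective of (2.6) bounds the worst-case risk of using the cheapest of these $K$ plans.

### 2.2 Two monotone quantities

We shall interpolate the path $u(s)$ linearly. Quadratic convergence of such interpolation is classical for a convex function of one variable with bounded slope [20]. The difficulty here is that $Z$ may be singular and $q(s)$ may grow with the dimension. We control the error by two scalar functions instead.

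In this subsection assume $\varphi>0$ and $\|\varphi\|=r=1$. Put $\bar q=\int q^*$ and $\bar u=\int u^*=w+2Z\bar q$. Then $\bar u=\Lambda\bar y$ with $\bar y\in Y$ and $\Lambda=\int\varphi\le1$. Define

$$L(s)=Q(q(s)),\qquad M(s)=L(s)-\frac{2|q(s)-\bar q|_Z^2}{s}=\bar q^Ty(s)+\frac{\bar u^T(q(s)-\bar q)}{s}.\tag{2.8}$$

The two expressions for $M$ agree because $2Z(q(s)-\bar q)=sy(s)-\bar u$.

**Lemma 2.3** *Let $s_0<s_1$ lie in $I$, and let $\Delta$ denote the increment from $s_0$ to $s_1$. Put $B=\Delta s\,\Delta L-\Delta u^T\Delta q$. Then*

$$0\le B\le\Delta s\,\min\{\Delta L,\Delta M\}.$$

*In particular, $L$ and $M$ are nondecreasing. If $\theta\in[0,1]$, $s=s_0+\theta\Delta s$ and $p=q(s_0)+\theta\Delta q$, then*

$$|p|_Z^2-|q(s)|_Z^2\le B/4 .$$

**Proof.** Use subscripts for values at $s_0$ and $s_1$. Expanding gives

$$B=s_1(q_0^Ty_1-L_0)+s_0(q_1^Ty_0-L_1)\ge0 .$$

Since $\Delta u^T\Delta q=2|\Delta q|_Z^2$, we have $B\le\Delta s\,\Delta L$. The inequality $B\le\Delta s\,\Delta M$ is equivalent to

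$$\frac{|q_1-\bar q|_Z^2}{s_1}\le\frac{|q_0-\bar q|_Z^2}{s_0}+\frac{|\Delta q|_Z^2}{\Delta s},$$

which follows from the triangle and Cauchy–Schwarz inequalities.

By Lemma 2.2(i) and concavity, $|q(s)|_Z^2\ge s(L_0+\theta\Delta L)-f(p)$. Using $q_i^Tu_i=s_iL_i$, we obtain

$$|p|_Z^2-|q(s)|_Z^2\le(q_0+\theta\Delta q)^T(u_0+\theta\Delta u)-(s_0+\theta\Delta s)(L_0+\theta\Delta L)=\theta(1-\theta)B.\qquad\square$$

**Lemma 2.4** *For $t\in(0,1)$ and $s=\varphi(t)$,*

$$s\le(1-t)^{-1/2},\qquad-t^{-1/2}\le L(s)\le(1-t)^{-1/2},\qquad M(s)\le1+\frac{(1-t)^{-1/2}}{s}.$$

*Also, $M(s)\ge-3$ for every $s\in I$ with $s\ge2$.*

**Proof.** The first bound follows from $(1-t)s^2\le\|\varphi\|^2$. For an interval $E$, let the subscript $E$ denote the average over $E$. Every $y\in Y$ satisfies $|y^Tq^*_E|\le|E|^{-1/2}$, and in particular $|y^T\bar q|\le1$.

Take $E=(t,1)$. Monotonicity gives $L(s)\le(L\circ\varphi)_E\le y^Tq_E^*\le(1-t)^{-1/2}$. Since $\|\bar u^T(q^*-\bar q)\|\le\|\bar u^Tq^*\|\le1$, formula (2.8) gives

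$$M(s)\int_E\varphi\le\int_E\varphi\,(M\circ\varphi)\le\int_E\varphi+(1-t)^{1/2}.$$

The upper bound on $M$ follows because $\int_E\varphi\ge s(1-t)$.

Now take $E=(0,t)$. The function $q\mapsto q^T(w+2Zq)$ is convex, and $u_E^*\in\varphi_EY$. Hence

$$\varphi_EL(s)\ge(q^{*T}u^*)_E\ge(q_E^*)^Tu_E^*\ge-\varphi_E\,t^{-1/2}.$$

Dividing by $\varphi_E>0$ gives the lower bound on $L$.

Finally, let $s\ge2$. Then $s>\varphi(1/2)$, so $\bar y^Tq(s)\ge L(s)\ge-\sqrt2$. By (2.8), $M(s)\ge-1-(1+\sqrt2)/2\ge-3$. $\square$

### 2.3 The splitting and its error

Let $\varphi>0$, $\|\varphi\|=1$ and $n\ge2$. Put

$$J=\lceil4\log_2n\rceil,\qquad v_j=2^{-j},\qquad n_j=\lceil n\,v_j^{1/6}\rceil .$$

Divide $(0,1)$ into the two *end intervals* $(0,v_J)$ and $(1-v_J,1)$, and the *blocks* $[v_j,2v_j]$ and $[1-2v_j,1-v_j]$ for $2\le j\le J$. Shared endpoints are immaterial.

Each end interval $E$ contributes the single function $\varphi\mathbf 1_E$ to the splitting.

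For a block $E$ of index $j$, let $s_-\le s_+$ be the values of $\varphi$ at its endpoints. Choose as *knots*:

- the values of $\varphi$ at $n_j+1$ equally spaced points of $E$;
- $n_j+1$ equally spaced points in each nonempty interval among $[s_-,s_+]\cap[0,2]$ and $[s_-,s_+]\cap[2,\infty)$.

All these grids include their endpoints. Each knot $s$ contributes the function $s\,h_s(\varphi)\mathbf 1_E$, where $h_s$ is the piecewise linear function equal to one at $s$ and zero at the other knots. These functions sum to $\varphi$ on $E$.

The entries of $\Gamma$ require only integrals of $1$, $\varphi$ and $\varphi^2$ over intervals. Since $\sum_{j\ge2}v_j^{1/6}<7.3$, the number of functions is at most

$$2+6\sum_{j=2}^J(n_j+1)\le2+43.8\,n+48\log_2n\le75n .$$

We can now state the main result.

**Theorem 2.5** *For every spectrum $\varphi$ and integer $n\ge2$ there is a splitting $\psi$ with $K\le75n$, depending only on $\varphi$ and $n$, with the following property. For every instance with $\Sigma\succ0$, and every $x$ with $Y(x)$ nonempty and bounded, the SDP (2.6) satisfies*

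$$R_\varphi(x)\le R^\psi(x)\le R_\varphi(x)+\frac{40\,\|\varphi\|\,r(x)}{n^2}.\tag{2.9}$$

*If $\varphi$ is a step spectrum with positive values $s_1,\dots,s_K$, the splitting $\psi_k=\varphi\mathbf 1_{\{\varphi=s_k\}}$ gives $R^\psi=R_\varphi$.*

**Proof.** For a step spectrum, take $y_k=y(s_k)$ in (2.7). Then $\sum_k\psi_ky_k=u^*$, which proves the last claim.

The first inequality in (2.9) is (2.7). The second is trivial if $r=0$, so by scaling assume $\|\varphi\|=r=1$. Suppose first that $\varphi>0$, and use the splitting above. We choose plans $y_k$, and compare $\hat u=\sum_k\psi_ky_k$ with a function of the form $w+2Zp$.

*Blocks.* Assign the plan $y(s)$ to the knot $s$. On the block, $\hat u=w+2Zp$, where $p(t)$ is the piecewise linear interpolant of $q(\cdot)$ evaluated at $\varphi(t)$.

Sum the quantity $B$ of Lemma 2.3 over consecutive knots, using Lemma 2.4. Below the value $2$, the spacing is at most $2/n_j$ and $L$ increases by at most $2v_j^{-1/2}$ in total. Above $2$, the spacing is at most $s_+/n_j$ and $M$ increases by at most $4+v_j^{-1/2}/s_+$. As $s_+\le v_j^{-1/2}$,

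$$\sum B\le 9v_j^{-1/2}/n_j .$$

The points of the block at which $\varphi$ lies strictly between two given consecutive knots have measure at most $v_j/n_j$. Where $\varphi$ equals a knot, $p=q^*$. Lemma 2.3 therefore gives

$$\int_E\big(|p|_Z^2-|q^*|_Z^2\big)\le\frac{9v_j^{1/2}}{4n_j^2}\le\frac{9v_j^{1/6}}{4n^2}.$$

The total over all blocks is at most $33/n^2$.

*End intervals.* Let $\Pi$ be the orthogonal projection of $L^2(E)$ onto the multiples of $\varphi$, applied coordinatewise. Put $\chi=1-\Pi1$ on $E$ and $\chi=0$ elsewhere. Then $\|\chi\|\le|E|^{1/2}\le n^{-2}$.

Assign to $E$ the plan $\int_E\varphi u^*/\int_E\varphi^2\in Y$, and put $p=\bar q+\Pi(q^*-\bar q)$. On $E$ we then have

$$\hat u=\Pi u^*=w+2Zp-\chi\bar u .$$

Projection does not increase $\int_E|q^*-\bar q|_Z^2$, and $\int_E(\Pi g-g)=-\int_E\chi g$ for every $g$. Hence

$$\int_E\big(|p|_Z^2-|q^*|_Z^2\big)\le-\int_E\chi\,\bar q^T(u^*-\bar u)\le\|\chi\|\,\|\bar q^Tu^*\|\le n^{-2},$$

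where we used $|\bar q^Tu^*|\le\varphi$. Also $\sigma(-\chi\bar u)\le n^{-2}$ by (2.1).

Sublinearity of $\sigma$, inequality (2.2) and Lemma 2.2(iii) now give

$$R^\psi\le\sigma(\hat u)\le R_\varphi+37/n^2.$$

*Spectra with zeros.* Let $\eta=1/(100n^3)$. Construct a splitting $\psi'$ of $\varphi+\eta$ as above, after scaling, and set $\psi_k=\psi_k'\varphi/(\varphi+\eta)$. Then $|\psi_k-\psi'_k|\le\eta$, so $R^\psi\le R^{\psi'}+K\eta$ by (2.1). Lemma 2.1 gives $R_{\varphi+\eta}\le R_\varphi+\eta$. The total error is at most $37(1+\eta)/n^2+(K+1)\eta\le40/n^2$. $\square$

If $x^*$ solves (1.1), the infimum of $c^Tx+R^\psi(x)$ over $\mathcal X$ thus exceeds the optimal value by at most $40\|\varphi\|r(x^*)/n^2$. The splitting with $K=1$ has error at most $2\|\varphi\|r$, so a bound $C\|\varphi\|r/K^2$ is available for every budget of $K$ plans.

**Remark 2.6** Bounding the distortion $h(v)=\int_{1-v}^1\varphi$ by piecewise linear ones gives no such guarantee. If $\varphi$ is unbounded, the distortion of a step spectrum cannot majorize $h$. For minorants, take $\varphi(t)=\max\{1-t,\eta\}^{-1/2}$. Then $\|\varphi\|^2=1+\ln(1/\eta)$ and $h(v)\le2\sqrt v$. In a concave minorant vanishing at zero, a linear piece ending at $v$ has slope at most $2/\sqrt v$. A minorizing distortion with $K$ such pieces therefore has a spectrum of squared norm at most $4K$. For a single plan whose cost has mean zero and variance at most one, its worst-case risk is at most $2\sqrt K$, whereas $R_\varphi\ge(\|\varphi\|^2-4)^{1/2}$ for small $\eta$. For fixed $K$, the normalized error tends to one as $\eta\to0$.

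## 3 Limits of semidefinite reformulation

Our lower bounds use *one-factor instances*. A plan is a point $(y,z)$ of a polytope whose right-hand side is affine in $x$. Here $y$ is scalar, and the cost is $\tilde\xi y+e^Tz$ with $e$ deterministic. The factor satisfies $\mathbb E\tilde\xi=\mu_0$ and $\mathbb E\tilde\xi^2\le S_0$, where $S_0>\mu_0^2$.

Such an instance has singular $\Sigma$, but it is a limit of instances of Section 1 with $\gamma=0$. Add slack variables of cost zero, and give every deterministic cost a variance bound $\eta^2$, keeping $\Sigma$ diagonal. We call this *regularization*. It enlarges $\mathcal K$, and resetting those coordinates to their means maps the new set back into the old one. By Lemma 2.1, the worst-case risk increases by at most

$$\eta\sqrt m\,\|\varphi\|\times(\text{largest Euclidean norm of a plan}).\tag{3.1}$$

Letting $\eta\to0$ also shows that (2.5), with an infimum, holds for one-factor instances.

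### 3.1 The number of plans

**Theorem 3.1** *Suppose $\nu$ has a nonzero absolutely continuous part. There is $c_\varphi>0$ such that, for every $K$, some instance with $\Sigma\succ0$ and $r\le2$ has the following property. The cheapest of any $K$ fixed plans has worst-case risk at least $R_\varphi+c_\varphi/K^2$. In particular, this bound applies to $R^\psi$ for every splitting into $K$ functions.*

**Proof.** Put $\xi^*=\varphi/(1+\varphi)$, $\mu_0=\int\xi^*$ and $S_0=\|\xi^*\|^2$. Let the cost be $\tilde\xi y+z$. Let the plan set be the convex hull of the points $(y,(1-y)^2/2)$ with $y\in\{0,1/k,\dots,1\}$. Write $R_0=\int\varphi\,(\xi^*-\xi^{*2}/2)$.

Use $y=1-\xi^*$ and the smallest feasible $z$ in (2.5). Since $\varphi y=\xi^*$, this gives $R_\varphi\le R_0+\|\varphi\|/(8k^2)$.

On the other hand, every plan satisfies

$$\xi y+z\ge\xi-\xi^2/2+(\xi-1+y)^2/2 .$$

By Lemma 2.1, any $K$ plans $(y_i,z_i)$ have worst-case risk at least

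$$R_0+\tfrac12\int\varphi\,\min_i(\xi^*-1+y_i)^2 .$$

The image of $\varphi\,dt$ under $\xi^*$ dominates a measure of some mass $a>0$ with density bounded by some $C$. At least half of that mass lies at distance at least $a/(4CK)$ from any $K$ given points. The last term is thus at least $a^3/(64C^2K^2)$. Take $k$ large and regularize with $\eta$ small. Before regularization $r\le1$, so we can keep $r\le2$. $\square$

### 3.2 Encoding integrals and circuits

Choose $0<s_-<s_+$ such that at least two points of $\operatorname{supp}\nu$ lie outside $[s_-,s_+]$. Put

$$T=[1/s_+,1/s_-],\qquad y^*=\frac1{\min\{s_+,\max\{s_-,\varphi\}\}},\qquad\xi^*=\varphi y^*-1 .$$

Let $\mu_0=\int\xi^*$ and $S_0=\|\xi^*\|^2$. Let $\pi$ be the image of $\varphi\,dt$ under $y^*$.

Consider a one-factor instance in which $y$ ranges over $T$. Let $d(y)$ be the least value of $e^Tz$ for given $y$. Write $\operatorname{sd}$ for standard deviation on $(0,1)$, and $\sigma_0=\operatorname{sd}(\xi^*)>0$. Formula (2.5) becomes

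$$R_\varphi=\inf_{y:(0,1)\to T}\Big\{\mu_0\int\varphi y+\sigma_0\operatorname{sd}(\varphi y)+\int\varphi\,d(y)\Big\}.\tag{3.2}$$

**Lemma 3.2** *If $d$ is $\delta$-Lipschitz, then*

$$\Big|R_\varphi-\mu_0-S_0-\int_Td(y)\,\pi(dy)\Big|\le C\delta^2,$$

*where $C$ depends only on $\varphi$, $s_-$ and $s_+$.*

**Proof.** The choice $y=y^*$ in (3.2) gives the upper bound with no error.

For arbitrary $y$, put $u=\varphi y$ and $g=u-\varphi y^*$. The first two terms of (3.2) equal $\mu_0+S_0+E$, where $E=E_1+E_2$ and

$$E_1=\sigma_0\operatorname{sd}(u)-\operatorname{Cov}(\xi^*,u)\ge0,\qquad E_2=\int\xi^*g=\int|\xi^*||g| .$$

The last equality holds because $y^*=\min T$ where $\xi^*>0$, and $y^*=\max T$ where $\xi^*<0$.

Decompose $g=g_0+g_1$, with $g_0$ in the span of $1$ and $\xi^*$, and $g_1$ orthogonal to it. Since $\varphi y^*$ lies in this span,

$$\|g_1\|^2=\operatorname{sd}(u)^2-\operatorname{Cov}(\xi^*,u)^2/\sigma_0^2\le2\operatorname{sd}(u)E_1/\sigma_0\le C_1E_1 .$$

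By the choice of $s_\pm$, the function $\xi^*$ is not essentially constant on $\{\xi^*\ne0\}$. Hence $g_0\mapsto\int|\xi^*||g_0|$ is a norm on the span, and $\|g_0\|\le C_2(E_2+\|g_1\|)$.

As $E$ is bounded uniformly in $y$, we obtain $\|g\|\le C_3\sqrt E$. The objective at $y$ minus the objective at $y^*$ is therefore at least $E-C_3\delta\sqrt E\ge-C_3^2\delta^2/4$. $\square$

A *circuit* is a sequence of gates $z_i(y)=(a_i(y,z_1(y),\dots,z_{i-1}(y)))_+$ for $1\le i\le G$. Each $a_i$ is affine, its coefficients on the $z_j$ lie in $[-2,2]$, and all gate values lie in $[0,1]$ for $y\in T$. On $[0,1]$, each of the operations $\min$, $\max$, $1-z$, $(z-\frac12)_+$ and $\min\{1,2z\}$ takes $O(1)$ gates.

Simulating circuits by linear programs is a classical idea [5]. We need the following form of it.

**Lemma 3.3** *Let $H(x,z)$ be $1$-Lipschitz in $z$ for the $\ell_1$ norm, and put $\epsilon_0=7^{-G}/3$. For $y\in T$, the problem*

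$$\min\Big\{\sum_i7^{-i}z_i+\epsilon_0H(x,z):\ 0\le z_i\le1,\ z_i\ge a_i(y,z)\ \text{for all }i\Big\}\tag{3.3}$$

*is solved by $z=z(y)$.*

**Proof.** For feasible $z$ put $\Delta=z-z(y)$. Then $(-\Delta_i)_+\le2\sum_{j<i}|\Delta_j|$. Summing with weights gives $\sum_i7^{-i}(-\Delta_i)_+\le\frac13\sum_j7^{-j}|\Delta_j|$. Hence

$$\sum_i7^{-i}\Delta_i\ge\tfrac13\sum_i7^{-i}|\Delta_i|\ge\epsilon_0\sum_i|\Delta_i|,$$

which covers any decrease of $\epsilon_0H$. $\square$

If $H$ is convex and piecewise linear, we may take $d$ to be $\delta$ times the value of (3.3). Lemmas 3.2 and 3.3 then give

$$R_\varphi(x)=c_\delta+\delta\epsilon_0F(x)+O(\delta^2),\qquad F(x)=\int_TH(x,z(y))\,\pi(dy).\tag{3.4}$$

The constant $c_\delta$ does not depend on $x$ or $H$. For a fixed circuit, the remainder is uniform in $x$.

To generate binary vectors we iterate the tent map, as in [21]. Compare also the exponentially long parametric paths of [16]. For $\theta\in[0,1]$ put

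$$\tau_1=\theta,\qquad\tau_{i+1}=2\min\{\tau_i,1-\tau_i\}.$$

The vector $(\mathbf 1_{\{\tau_i>1/2\}})_{i\le n}$ is constant on each of the $2^n$ open dyadic cells of length $2^{-n}$. It takes each value in $\{0,1\}^n$ on exactly one cell. Moreover,

$$|\tau_i-\tfrac12|\ge\operatorname{dist}(\theta,2^{-n}\mathbb Z)\qquad(i\le n).\tag{3.5}$$

### 3.3 Exact representations

A function on $\mathcal X$, extended by $+\infty$ outside $\mathcal X$, has an *SDP representation of size $k$* if it equals

$$x\mapsto\inf_v\{l(x,v):\ \mathcal A(x,v)\succeq0\}$$

for an affine function $l$ and an affine map $\mathcal A$ into the symmetric $k\times k$ matrices. The coefficients may be arbitrary real numbers. Both (2.6) and the program of [15] have this form.

Let $k_\varphi(N)$ be the supremum of the least size needed for $R_\varphi$, over instances of Section 1 with at most $N$ variables and constraints. It may be infinite.

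We use three published facts about positive semidefinite (psd) rank.

- **(F1)** Let $P$ be a polytope and $P'$ a polyhedron. Suppose a linear image of an affine slice of the $k\times k$ psd cone contains $P$ and is contained in $P'$. Then the matrix of slacks of the inequalities of $P'$ at any finite set of points of $P$ has psd rank at most $k$ [6, Theorem 3.3].
- **(F2)** The nonnegative matrices of a given shape with psd rank at most $k$ form a closed set [6, Theorem 2.12].
- **(F3)** The slack matrix of $\mathrm{CORR}_n=\operatorname{conv}\{\beta\beta^T:\beta\in\{0,1\}^n\}$ has psd rank $2^{\Omega(n^{2/13})}$ [12, Theorem 1.1].

**Theorem 3.4** *If $\varphi$ is a step spectrum, then $k_\varphi(N)=O(N)$, with a constant depending on the number of steps. For every other spectrum, $k_\varphi(N)\ge2^{\Omega(N^{1/13})}$, even on instances with $\gamma=0$ and diagonal $\Sigma\succ0$.*

**Proof.** The first claim follows from Theorem 2.5. If $\varphi$ is not a step spectrum, then $\operatorname{supp}\nu$ is infinite. There are two cases.

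*Case 1: the support contains a nondegenerate interval.* Choose $[s_-,s_+]$ in its interior. Then $\pi$ gives positive mass to every open subinterval of $T$. Map $T$ affinely onto $[0,1]$ to define $\theta$. A circuit with $O(n^2)$ gates computes

$$\beta_i=\min\{1,2^{n+2}(\tau_i-\tfrac12)_+\},\qquad B_{ij}=\min\{\beta_i,\beta_j\},$$

with a separate gate for each entry of $B$.

We always have $B\in\mathrm{CORR}_n$, because $B_{ij}=\int_0^1\mathbf 1_{\{\beta_i>a\}}\mathbf 1_{\{\beta_j>a\}}\,da$. By (3.5), each vertex of $\mathrm{CORR}_n$ is attained on a subinterval of $T$.

Let $x=(\alpha,\alpha_0)$ range over $\mathcal X=[-1,1]^{n^2+1}$, and take

$$H(x,z)=\Big(\sum_{i,j}\max\{\alpha_{ij}+B_{ij}-1,\,-B_{ij}\}-\alpha_0\Big)_+ .$$

Each maximum is at most $\alpha_{ij}B_{ij}$, with equality when $B_{ij}\in\{0,1\}$. So the continuous function $F\ge0$ of (3.4) vanishes exactly on

$$P=\{x\in\mathcal X:\ \alpha\cdot\beta\beta^T\le\alpha_0\text{ for all }\beta\in\{0,1\}^n\}.$$

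With bounded epigraph variables for $H$, the regularized instances have $O(n^2)$ variables and constraints, whatever $\delta$ and $\eta$ are. Suppose they all have representations of size $k$. By (3.1) and (3.4), $F$ is a uniform limit of functions with such representations.

Fix $\epsilon>0$, and let $P_\epsilon$ be defined by the inequalities $\alpha\cdot\beta\beta^T\le\alpha_0+\epsilon$. By compactness, $F\ge4\kappa$ on $\mathcal X\setminus P_\epsilon$ for some $\kappa>0$. Take a represented function within $\kappa$ of $F$, and add the constraint $l\le2\kappa$ to its representation. The projection of the feasible set onto $x$ contains $P$ and is contained in $P_\epsilon$.

Since $\mathcal X$ is bounded, $x$ is an affine function of the matrix $\mathcal A(x,v)$. The projection is therefore a linear image of an affine slice of the psd cone of order $k+2$.

After scaling, the facet inequalities of $\mathrm{CORR}_n$ are points of $P$. By (F1), a fixed slack matrix of $\mathrm{CORR}_n$, with $\epsilon$ added to every entry, has psd rank at most $k+2$. Let $\epsilon\to0$. Facts (F2) and (F3) give $k\ge2^{\Omega(n^{2/13})}$, as required.

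*Case 2: the support contains no nondegenerate interval.* Given $j$, choose $[s_-,s_+]$ with at least $j$ support points in its interior and two outside. Take $\mathcal X=T$ and $d(y)=\delta(y-x)_+$. The regularized instances have a bounded number of variables and constraints.

Suppose they all have representations of size $k$, for every $j$. By Lemma 3.2,

$$F(x)=\int_T(y-x)_+\,\pi(dy)$$

is a uniform limit of functions with representations of size $k$. The support of $\pi$ is nowhere dense. On each of its gaps, $F$ is affine with slope $-\pi((x,\infty))$. Hence the graph of $F$ contains segments of at least $j$ distinct lines.

A representation of size $k$ needs at most $k^2+1$ auxiliary variables. Apply quantifier elimination, treating its coefficients as parameters. The graph of the represented function is then described by a bounded number of polynomials of bounded degree. This graph has empty interior in the plane, so it lies in the zero set of a nonzero polynomial of degree at most some $\Delta(k)$.

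Normalize these polynomials and pass to a limit. We obtain a nonzero polynomial of degree at most $\Delta(k)$ that vanishes on the graph of $F$. It vanishes on $j$ distinct lines, so $j\le\Delta(k)$. Since $j$ is arbitrary, this is a contradiction. Thus $k_\varphi(N)=\infty$ for all large $N$. $\square$

### 3.4 Computational hardness

The same construction restricts all algorithms, whether or not they use an SDP.

**Theorem 3.5** *Let $\varphi(t)=2t$. Consider rational instances with no first-stage decision, $\gamma=0$, diagonal $\Sigma\succ0$ and $r\le2$. Computing $R_\varphi$ within $2^{-p}$, with $p$ given in unary, is #P-hard under Turing reductions. Under ETH, there is $c>0$ such that no deterministic algorithm attains additive error $\varepsilon$ in time $\varepsilon^{-c}$ times a polynomial in the input length.*

**Proof.** Take $s_-=1/2$ and $s_+=1$. Then $T=[1,2]$, $\mu_0=1/8$ and $S_0=1/4$. On $(1,2)$, the measure $\pi$ has density $1/(2y^3)$.

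Let a 3-CNF formula have $n$ variables, $n'$ clauses and $N_{\rm sat}$ satisfying assignments. Put $\omega=2^{-n-6}$ and $\theta=\min\{1,(y-1)/\omega\}$. Evaluate the formula using $\tau_i$ and $1-\tau_i$ for literals, $\max$ for disjunction and $\min$ for conjunction. Call the result $V$, and set

$$h=\min\big\{1,\ 2^{2n+5}\min\{\theta,\,1-\theta,\,(V-\tfrac12)_+\}\big\}.$$

By repeated doubling, $h$ is the last gate of a circuit with $G=O(n+n')$ gates and coefficients on $y$ in $[-2,2]$.

The function $h$ vanishes for $y\notin(1,1+\omega)$. By (3.5), it equals the truth value of the assignment encoded by $\theta$, except on a set of $\theta$ of measure at most $2^{-n-4}$. Therefore $F=\int_Th\,d\pi$ satisfies

$$\big|2^{n+1}F/\omega-N_{\rm sat}\big|\le2^n(2^{-n-4}+3\omega)<1/8 .$$

Form the two instances with $H=h$ and $H=0$. Gate $i$ is $3^i$-Lipschitz in $y$, so the value of (3.3) is $1$-Lipschitz in both. By Lemma 3.2, the difference of their worst-case risks is $\delta\epsilon_0F+O(\delta^2)$, with an absolute constant.

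Let $\delta$ be a small enough rational constant times $\epsilon_0\omega2^{-n}$. Knowing both risks within a suitable $\varepsilon=2^{-O(G)}$ then determines $N_{\rm sat}$. By (3.1), regularization with a suitable $\eta=2^{-O(G)}$ preserves this conclusion and keeps $r\le2$.

Counting satisfying assignments of 3-CNF formulas is #P-complete [22], which proves the first claim. ETH and the sparsification lemma exclude time $2^{c'(n+n')}$ for some $c'>0$ [9], which proves the second. $\square$

## 4 Applications

### 4.1 The mean-CVaR model

For mean-CVaR, Theorem 2.5 gives an exact SDP with two plans. Put $\kappa=1+\lambda/(1-\alpha)$. When $\gamma=0$, the centered function $u-\int u$ has rank one, and (2.7) reduces to

$$R_\varphi(x)=\min_{y_1,y_2\in Y(x)}\Big\{\mu^T\big(\alpha y_1+(1-\alpha)\kappa y_2\big)+\sqrt{\alpha(1-\alpha)}\,|\kappa y_2-y_1|_\Sigma\Big\}.\tag{4.1}$$

Program (2.16) of [15] differs from an exact formulation in two ways. First, it omits the constraint corresponding to $-v\le w\le v$, so its value does not depend on $\gamma$. Second, it uses one plan in both matrix inequalities. One plan per piece is needed, as in [2].

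For example, let $Y$ be the unit simplex in $\mathbb R^2$, and take

$$\mu=\gamma=0,\qquad\alpha=\lambda=\tfrac12,\qquad\Sigma=\begin{bmatrix}2&3\\3&5\end{bmatrix}.$$

Every single plan has worst-case risk at least $\sqrt2/2$. The pair $y_1=(0,1)^T$, $y_2=(1,0)^T$ gives $1/2$ in (4.1).

### 4.2 Nonconcave distortions

Let $h:[0,1]\to[0,1]$ be a nondecreasing, right-continuous distortion of tail probabilities, with $h(0)=0$ and $h(1)=1$. Suppose its concave envelope is $h^*(v)=\int_{1-v}^1\varphi$ for a spectrum $\varphi$. Then the worst-case distorted expectation equals $R_\varphi$, by the envelope principle of [3, 17].

In our setting this is easy to check. The inequality $h\le h^*$ gives one direction. For the other, the worst-case cost $Q(q^*)$ is a nondecreasing function of $\varphi$, by Lemma 2.2(i). Its tail probabilities therefore avoid the open intervals on which $h^*$ is affine, and $h=h^*$ outside those intervals.

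Theorems 2.5 and 3.4 thus apply to these distortions, including inverse S-shaped ones. Exact representations of polynomial size exist on all instances precisely when $h^*$ is piecewise linear.

### 4.3 Law-invariant coherent risk measures

Law-invariant coherent risk measures that are finite on $L^2$ are suprema of spectral measures over a norm-bounded family [11, 13]. The uniformity of Theorem 2.5 lets us treat the whole family at once.

**Corollary 4.1** *Let $\rho=\sup_{\varphi\in\Phi}\rho_\varphi$, with $\|\varphi\|\le\kappa$ on $\Phi$. For each $n\ge2$ there is a family $\Psi$ of $2^{O(n\log n)}$ splittings, each with at most $75n$ functions, such that on every instance of Section 1,*

$$\Big|\max_{\psi\in\Psi}R^\psi(x)-\sup_{\mathbb P\in\mathcal P}\rho(Q(x,\tilde q))\Big|\le\frac{40\,\kappa\,r(x)}{n^2}.$$

*The family depends only on $\Phi$ and $n$, and the maximum is represented by one SDP.*

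**Proof.** Scale to $\kappa=1$, and pad the splittings of Theorem 2.5 with zeros to length $K=75n$. In their natural order, only neighboring functions overlap. Hence $\Gamma$ is determined by $O(n)$ numbers in $[0,1]$. Divide their range into cubes of side $\delta$, and keep one splitting from each occupied cube.

By (2.3), $\sigma(\sum_k\psi_ky_k)$ depends on $\psi$ only through $\Gamma$. We may therefore replace $\psi$ by $\bar\psi+C^{1/2}\omega$. Here $\bar\psi$ and $C$ are its mean and covariance, and $\omega$ is a fixed list of orthonormal functions of mean zero.

Within one cube, the covariances differ by at most $3K\delta$ in operator norm. Their square roots then differ by at most $\sqrt{3K\delta}$. By (2.1), the values $R^\psi$ differ by at most $K(\delta+\sqrt{3K\delta})r$. This is at most $r/n^2$ when $\delta$ is a small constant times $n^{-7}$. Now apply (2.9) and take the supremum over $\Phi$. $\square$

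## 5 Concluding remarks

With random costs, bounded recourse and moment ambiguity, exact polynomial-size SDP representations on all instances are possible for step spectra and for no others. Every square-integrable spectrum nevertheless admits an SDP with $O(\varepsilon^{-1/2})$ plans and additive error $\varepsilon\|\varphi\|r(x)$.

The exponent $1/2$ is proved optimal for finite menus of plans. For arbitrary algorithms, Theorem 3.5 gives only some positive exponent under ETH, and the best one remains open. We have not treated uncertainty in the constraints, nor tried to optimize the constants.
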